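# Peak Mass and the ℓ∞ Sample Complexity of Batch Reinforcement Learning over Symmetric Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for batch reinforcement learning usually assume concentrability or Bellman completeness, both of which constrain the unknown dynamics. We determine what can be learned with neither. Suppose only that $Q^*$ lies in a symmetric convex class of continuous functions that is closed under adding constants, and that independent transitions are sampled from a known distribution. We define the *peak mass* $p(b,\theta)$ as the least probability of the set where a nonnegative function of the class with maximum $b$ is at least $(1-\theta)b$. For every such class and distribution, the minimax sample complexity of estimating $Q^*$ to accuracy $\varepsilon$ in supremum norm, over discounted MDPs that may terminate, is
$$\frac{H^3}{\varepsilon^2\,p(\varepsilon,1/H)},\qquad H=\frac1{1-\gamma},$$
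up to one logarithm and absolute constant factors, including factors in the arguments of $p$. No dimension or entropy of the class appears. A fitted Q-iteration with slightly signed weights attains the bound. For nontrivial classes that are products over at least two actions, and atomless distributions, learning an $\varepsilon$-optimal policy is in the same sense as hard as estimating $Q^*$ to accuracy $\varepsilon/H$. We deduce exact exponents for linear, Hölder, Sobolev, additive and shallow ReLU classes.

## 1 Introduction

Batch reinforcement learning (RL) estimates an optimal value function or policy from a fixed sample of transitions. The classical analysis of fitted Q-iteration [13, 5] has two main hypotheses. Concentrability bounds the density of every reachable distribution with respect to the sampling distribution $\tau$. Bellman completeness requires the function class $\mathcal F$ to contain all regression targets. Yu, Yang, Wang and Wang [23] proposed to avoid concentrability by controlling each regression in supremum norm. They obtain the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ when all Bellman targets are $\alpha$-Hölder and lie in a suitable RKHS, and the sampling density is bounded below. This raises a general question. For which pairs $(\mathcal F,\tau)$ is an $\ell_\infty$ guarantee possible when we know only that $Q^*\in\mathcal F$, and how many samples does it take?

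Existing answers concern particular classes or keep a condition on the dynamics. The tabular complexity is known [3, 1]. Nonparametric rates are known under regularity or coverage conditions on the transitions [14, 26, 6]. Completeness can be replaced by a stronger form of concentrability [22] or by occupancy weighting [20]. On the negative side, there are hard linear classes [21, 2, 24] and hard finite classes [8, 12]. The closest general result is that of Jia, Rakhlin, Sekhari and Wei [10]. They bound the complexity of policy evaluation from both sides by the concentrability of an aggregated model. That coefficient depends on the dynamics, and their lower bound constructs its own function class.

We answer the question for every symmetric convex class of continuous functions that is closed under adding constants. The answer is given by the *peak mass*
$$p_\tau(b,\theta)=\inf\Big\{\tau\big(f\ge(1-\theta)b\big)\;:\;f\in\mathcal F,\ f\ge0,\ \max f=b\Big\},\tag{1}$$
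which depends on $\mathcal F$ and $\tau$ alone. To see why it arises, add such a function $f$ to $Q^*$. Wherever $f\le\gamma b$, the change can be explained by a transition to the maximizer of $f$, and it leaves no trace in the data. Only samples near the top of $f$ are informative. This mechanism underlies the linear lower bounds of [2, 24]. We prove that, for the classes above, it is the only obstruction.

There are three contributions. First, for known $\tau$, we bound the minimax complexity of estimating $Q^*$ from both sides by $H^3/(\varepsilon^2p_\tau)$. The bounds differ by one logarithm and by absolute constants, some of them inside $p_\tau$. The lower bound uses two terminal states. The upper bound needs no covering number, because convexity lets the peak mass control the size of the class as well.

Second, for nontrivial product classes and atomless $\tau$, we characterize policy learning in the same way. The classical factor $H$ lost by acting greedily is then unavoidable for every algorithm, unlike in the tabular case [1].

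Third, we evaluate the formula for standard classes. It gives the rate of [23] from smoothness of $Q^*$ alone. It also shows that a good $\ell_\infty$ regression rate is not enough without completeness. When $H>2d$, additive Lipschitz functions of $d$ variables require order $\varepsilon^{-(d+2)}$ samples, although regression over them has the one-dimensional rate.

## 2 Background

### 2.1 Reinforcement Learning

The state space $\mathcal S$ is a compact metric space, the action space $\mathcal A$ is finite, and $\mathcal X=\mathcal S\times\mathcal A$. The discount factor satisfies $1/2\le\gamma<1$, and $H=1/(1-\gamma)$. At each $x=(s,a)$ the MDP draws a reward $r\in[0,1]$ and a next state $s'\in\mathcal S\cup\{\bot,\top\}$ from an arbitrary Borel kernel.

The terminal states $\bot$ and $\top$ represent failure and success. They are absorbing and pay $0$ and $1$ per step, so their values $0$ and $H$ are known. An MDP need not use them.

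For bounded $Q:\mathcal X\to\mathbb R$, put $V_Q(s)=\max_aQ(s,a)$, $V_Q(\bot)=0$ and $V_Q(\top)=H$. The optimal action-value function $Q^*$ is the unique bounded solution of
$$Q(x)=\mathbb E\big[r+\gamma V_Q(s')\,\big|\,x\big].\tag{2}$$
It takes values in $[0,H]$. We write $V^*=V_{Q^*}$, and $V^\pi$ for the value of a stationary, possibly randomized, policy $\pi$. If $\pi$ is greedy with respect to $Q$, then by [15]
$$\|V^*-V^\pi\|_\infty\le2H\|Q-Q^*\|_\infty.\tag{3}$$

### 2.2 Sample Complexity

The data are $n$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\tau$. An estimator may depend on $\mathcal F$, $\tau$ and $\gamma$.

Let $n_Q(\varepsilon,\delta)$ be the least $n$ for which some estimator achieves $\|\widehat Q-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$ in every MDP with $Q^*\in\mathcal F$. Define $n_\pi(\varepsilon,\delta)$ in the same way for the requirement $\|V^*-V^{\widehat\pi}\|_\infty\le\varepsilon$. Either may be infinite.

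## 3 Fitted Q-Iteration with Near-Averagers

Fitted Q-iteration is stable when each fit is an average of the targets [9]. For linear classes it is known that signed weights can also be used, provided their $\ell_1$ norm is close enough to one [18, 25]. We show that the peak mass supplies such weights, with optimal variance, for every class considered here.

### 3.1 Function Class

We call a nonempty set $\mathcal F\subset C(\mathcal X)$ *admissible* if it is convex, $-\mathcal F=\mathcal F$, and $f+c\in\mathcal F$ for all $f\in\mathcal F$ and $c\in\mathbb R$. Linear spaces, Hölder balls, RKHS balls and norm-bounded shallow networks are admissible once an intercept is included. For an admissible $\mathcal F_0\subset C(\mathcal S)$, the *product class* used in [23] is
$$\mathcal F_0^{\mathcal A}=\{f:f(\cdot,a)\in\mathcal F_0\text{ for all }a\in\mathcal A\}.$$

The peak mass (1) is defined for $b>0$ and $0<\theta\le1$. It is nondecreasing in both arguments. We write $\operatorname{osc}f=\max f-\min f$ and $\langle f,\rho\rangle=\int f\rho\,d\tau$.

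### 3.2 Implementation for Known $\tau$

The following lemma provides the weights. Its use of convex duality is in the spirit of optimal recovery [7].

**Lemma 1 (near-averagers).** *Let $\mathcal F$ be admissible, $0<\theta\le1/12$ and $0<p\le p_\tau(b,\theta)$. Put $\eta=6\theta$ and $N=\lceil5/(p^3\theta^2)\rceil$. There are probability densities $\rho_1,\dots,\rho_N\le1/p$ with respect to $\tau$, and Borel maps $u,v$ from $\mathcal X$ to the probability simplex in $\mathbb R^N$, such that*
$$\Big|f(x)-\sum_{j=1}^N\big[(1+\eta)u_j(x)-\eta v_j(x)\big]\langle f,\rho_j\rangle\Big|\le\eta b\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X.\tag{4}$$

Although (1) involves only functions of oscillation at most $b$, the bound (4) holds on the whole class. This is the purpose of the negative weights. For example, if $\mathcal F$ consists of the affine functions on $[0,1]$ and $\tau$ is uniform, no probability density reproduces $f(1)$.

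For $y\in\mathbb R^n$, define the empirical averages
$$[y]_j=\frac{\sum_i\rho_j(x_i)y_i}{\sum_i\rho_j(x_i)},$$
with $0/0=0$. Algorithm 1 uses the same batch in every iteration.

> **Algorithm 1** Fitted Q-iteration with a near-averager
>
> **Input:** The data, accuracy $\varepsilon$, a number $0<p\le p_\tau\big(\varepsilon,\frac1{64H}\big)$, number of iterations $K$.
>
> Take $\eta,N,\rho_j,u,v$ from Lemma 1 with $b=\varepsilon$ and $\theta=\frac1{64H}$. Set $Q_0\equiv H/2$.
>
> **for** $k=0,\dots,K-1$ **do**
>
> - Compute the targets $y_i=r_i+\gamma V_{Q_k}(s_i')$.
> - Set $Q_{k+1}(x)=\sum_j\big[(1+\eta)u_j(x)-\eta v_j(x)\big][y]_j$, clipped to $[0,H]$.
>
> **end for**
>
> **Output:** $Q_K$ and its greedy policy $\pi_K$.

The objects in Lemma 1 do not depend on the rewards or transitions. Our results are statistical, and we make no claim about the cost of computing these objects for a general class.

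### 3.3 Implementation for Unknown $\tau$

If $\tau$ is unknown, we run Algorithm 1 with the empirical distribution $\tau_n$ of $x_1,\dots,x_n$ in place of $\tau$, and with $p=p_{\tau_n}\big(\varepsilon,\frac1{64H}\big)$. If this number is zero, the output is arbitrary.

## 4 Theoretical Results

We use two assumptions.

**Assumption 2.** *The class $\mathcal F$ is admissible and contains $Q^*$.*

**Assumption 3.** *The class is a product $\mathcal F=\mathcal F_0^{\mathcal A}$, there are at least two actions, and $\tau$ has no atoms.*

Assumption 2 is in force throughout. It allows discontinuous rewards and transitions, Bellman targets outside $\mathcal F$, and infinite concentrability. Assumption 3 is used only in the lower bound for policies. Some such condition is needed there, since policy learning is easier in tabular MDPs [1]. In Theorems 4–6, $c$ and $C$ are positive absolute constants.

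**Theorem 4 (upper bound).** *Let $0<\varepsilon\le H$ and $0<\delta<1$. If*
$$n\ge\frac{4096\,H^3}{\varepsilon^2p}\log\frac{3N}\delta\qquad\text{and}\qquad K\ge5H\log\frac H\varepsilon,\tag{5}$$
*then Algorithm 1 gives $\|Q_K-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Here $\log(3N/\delta)\le C\log\big(H/(p\delta)\big)$.*

*For unknown $\tau$, put $p_0=p_\tau\big(\varepsilon,\frac1{256H}\big)$. The variant in Section 3.3 has the same guarantee when $p_0>0$ and*
$$n\ge C\Big(\frac{H^3}{\varepsilon^2p_0}+\frac{H^2}{p_0^3}\Big)\log\frac H{p_0\delta}.$$

The next theorem shows that (5) cannot be substantially improved for any admissible class or any distribution.

**Theorem 5 (lower bound).** *Let $0<\varepsilon\le H/24$ and $0<\delta<1/4$. Then*
$$n_Q(\varepsilon,\delta)\ge\frac{H^3}{576\,\varepsilon^2\,p_\tau(3\varepsilon,2/H)}\log\frac1{4\delta}.\tag{6}$$
*If the peak mass in (6) is zero, no finite sample suffices. The bound holds even if all nonterminal rewards are known to equal $1/2$.*

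For policies, the accuracy $\varepsilon$ is replaced by $\varepsilon/H$.

**Theorem 6 (policy learning).** *Let $H\ge8$, $0<\varepsilon\le H/34$ and $0<\delta<1/4$. With $p_1=p_\tau\big(\frac\varepsilon{2H},\frac1{64H}\big)$,*
$$n_\pi(\varepsilon,\delta)\le\frac{C\,H^5}{\varepsilon^2p_1}\log\frac H{p_1\delta}.$$
*If Assumption 3 holds and $\mathcal F_0$ contains a function of oscillation at least $9\varepsilon/H$, then*
$$n_\pi(\varepsilon,\delta)\ge\frac{c\,H^5}{\varepsilon^2\,p_\tau(17\varepsilon/H,\,2/H)}\log\frac1{4\delta}.$$

The upper and lower bounds evaluate $p_\tau$ at arguments that differ by absolute factors. Suppose that such a change alters $p_\tau$ by at most a constant factor. Then for $\delta\le1/8$ the bounds match up to $\log(H/p_\tau)$, and they match up to a constant once also $\delta\le p_\tau/H$.

This is the case in all of the following examples. The notation $\widetilde\Theta$ hides that logarithm, and constants that depend only on $d$, $\alpha$ and the density bounds.

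**Corollary 7 (examples).** *Let $H\ge8$, $\delta=1/8$ and $\varepsilon\le H/24$.*

*(a) If $\mathcal X$ is finite and $\mathcal F$ contains all functions, then $n_Q=\widetilde\Theta\big(H^3/(\varepsilon^2\min_x\tau(x))\big)$.*

*(b) Let $\mathcal F$ consist of the affine functions of a continuous feature map $\phi:\mathcal X\to\mathbb R^d$. For every $\phi$ there is a $\tau$ with $n_Q=\widetilde O\big(H^{(d+5)/2}/\varepsilon^2\big)$. If $\phi(\mathcal X)$ is the unit sphere, every $\tau$ has $n_Q=\Omega\big(H^{(d+5)/2}/\varepsilon^2\big)$.*

*In (c) and (d), let $\mathcal S=[0,1]^d$ and $\mathcal F=\mathcal F_0^{\mathcal A}$. Let $\tau$ have a density bounded above and away from zero with respect to the uniform distribution, and let $\varepsilon/L$ be below a small constant.*

*(c) If $\mathcal F_0$ is the $\alpha$-Hölder ball of radius $L$, then*
$$n_Q=\widetilde\Theta\Big(|\mathcal A|\,H^{3+d/\min(\alpha,1)}\,L^{d/\alpha}\,\varepsilon^{-2-d/\alpha}\Big).$$
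*For noninteger $\alpha$, the same holds for the ball of radius $L$ in the Sobolev RKHS of order $\alpha+d/2$, with an intercept.*

*(d) Let $H>2d$. Let $\mathcal F_0$ be either the additive functions $\sum_kf_k(s_k)$ with $\sum_k\operatorname{Lip}(f_k)\le L$, or the networks $c_0+\sum_kc_k(w_k\cdot s-t_k)_+$ of any width with $|w_k|=1$ and $\sum_{k\ge1}|c_k|\le L$. Then*
$$n_Q=\widetilde\Theta\big(|\mathcal A|\,H^{d+3}L^d\,\varepsilon^{-d-2}\big).$$

Part (a) recovers the tabular rate of [3], so the peak mass extends the smallest sampling probability to general classes. In (b), Zanette [24] showed that a batch design can need order $H^{(d-1)/2}$ support points. Our upper bound shows that this many always suffice, and it identifies the full exponent of the horizon.

For fixed $\gamma$, part (c) gives the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ of [23] without conditions on Bellman targets or kernel eigenfunctions. In (c) and (d), with at least two actions, Theorem 6 gives $n_\pi$ on replacing $\varepsilon$ by $\varepsilon/H$.

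Part (d) separates batch RL from regression. Under the uniform design, each additive component is a one-dimensional regression function up to a constant. Hence $\widetilde O(\varepsilon^{-3})$ samples suffice for $\ell_\infty$ regression [17]. Yet for fixed $d$, knowing that $Q^*$ is additive, or is a shallow network of bounded norm, gives no better rate than knowing that it is Lipschitz.

Theorem 4 also holds for two-player zero-sum games with finite action sets, where $V_Q(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$. All proofs are in the supplementary material below.

# Supplementary Material

## A Proof of Lemma 1

We use two standard facts.

- *Minimax* [16]. Let $\mathcal D$ be compact and convex, and let $\mathcal G$ be convex. If $\Phi(\rho,g)$ is affine in each variable and continuous in $\rho$, then $\min_{\mathcal D}\sup_{\mathcal G}\Phi=\sup_{\mathcal G}\min_{\mathcal D}\Phi$.
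- *Selection.* A closed subset of a product of two compact metric spaces, with nonempty sections over the first factor, contains the graph of a Borel map.

All suprema over function classes below are measurable, because $C(\mathcal X)$ is separable.

**Step 1: one density for each point.** Put
$$\mathcal G=\{f/b:f\in\mathcal F,\ 0\le f\le b\},\qquad\mathcal D=\Big\{\rho:0\le\rho\le1/p,\ \int\rho\,d\tau=1\Big\}.$$
The set $\mathcal G$ is convex and invariant under $g\mapsto1-g$. The set $\mathcal D$ is convex, and it is compact and metrizable in the weak topology of $L^2(\tau)$.

For $g\in\mathcal G$, the function $b(g+1-\max g)$ competes in (1). So $\{g\ge\max g-\theta\}$ has mass at least $p$. Its normalized indicator $\rho$ belongs to $\mathcal D$ and satisfies $g(x)-\langle g,\rho\rangle\le\theta$ for every $x$.

Fix $x$. By the minimax theorem, a single $\rho_x\in\mathcal D$ satisfies this inequality for all $g\in\mathcal G$. Applying it also to $1-g$ gives
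$$|g(x)-\langle g,\rho_x\rangle|\le\theta\qquad\text{for all }g\in\mathcal G.\tag{7}$$
This is a closed condition on the pair $(x,\rho_x)$, so we may take $x\mapsto\rho_x$ to be Borel.

**Step 2: finitely many densities suffice.** By (7), every $g$ is uniformly close to a bounded linear function of $\rho_x\in L^2(\tau)$. We use this to control the size of the class. Define
$$\mathcal G_1=\{g\in\mathcal G:\max g=1\},\qquad h_g(x)=\min\big\{\theta,\ (\langle g,\rho_x\rangle-1+3\theta)_+\big\}.$$
For $g\in\mathcal G_1$, (7) gives $h_g=\theta$ on $\{g\ge1-\theta\}$. Hence $\int h_g\,d\tau\ge p\theta$.

Draw $z_1,\dots,z_M$ independently from $\tau$, and set
$$Z_M=\sup_{g\in\mathcal G_1}\Big(\int h_g\,d\tau-\frac1M\sum_{j=1}^Mh_g(z_j)\Big).$$
Let $\sigma_j$ be independent random signs. The value $h_g(x)$ is a fixed 1-Lipschitz function of $\langle g,\rho_x\rangle$. Symmetrization and the contraction principle [11] therefore give
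$$\mathbb EZ_M\le2\,\mathbb E\sup_{g\in\mathcal G_1}\Big\langle g,\frac1M\sum_j\sigma_j\rho_{z_j}\Big\rangle\le2\,\mathbb E\Big\|\frac1M\sum_j\sigma_j\rho_{z_j}\Big\|_{L^2(\tau)}\le\frac2{\sqrt{Mp}}.\tag{8}$$
Here we used $\|g\|_{L^2(\tau)}\le1$ and $\|\rho_z\|_{L^2(\tau)}^2\le1/p$.

For $M=N$, the right side is less than $p\theta$. Fix points with $Z_N<p\theta$ and put $\rho_j=\rho_{z_j}$. Then each $g\in\mathcal G_1$ has $h_g(z_j)>0$ for some $j$, which means $\langle g,\rho_j\rangle>1-3\theta$.

Now take any $f\in\mathcal F$ and put $B=\max(b,\operatorname{osc}f)$. Since $\mathcal F$ is convex and contains $0$, it contains $(b/B)f$. Thus $1+(f-\max f)/B\in\mathcal G_1$. The same argument applies to $-f$, and we obtain
$$\max_j\langle f,\rho_j\rangle\ge\max f-3\theta B,\qquad\min_j\langle f,\rho_j\rangle\le\min f+3\theta B.\tag{9}$$

**Step 3: the signed correction.** As $\eta=6\theta\le1/2$, we have $3\theta(1+2\eta)\le\eta$. Maximizing over pairs $(u,v)$ in the simplex and using (9) gives
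$$\begin{aligned}\max_{u,v}\sum_j\big[(1+\eta)u_j-\eta v_j\big]\langle f,\rho_j\rangle&\ge\max f+\eta\operatorname{osc}f-3\theta(1+2\eta)B\\&\ge\max f-\eta(B-\operatorname{osc}f)\ \ge\ f(x)-\eta b.\end{aligned}$$
For each $x$, the minimax theorem provides one pair $(u(x),v(x))$ that satisfies this inequality for all $f\in\mathcal F$. Symmetry of $\mathcal F$ gives (4). The condition is closed, so the pair can be chosen as a Borel function of $x$. ∎

## B Proof of Theorem 4

We prove the first statement whenever the transitions are independent and the average of the laws of $x_1,\dots,x_n$ is $\tau$. This covers both i.i.d. sampling and a deterministic design with empirical distribution $\tau$.

Put
$$y_i^*=r_i+\gamma V^*(s_i'),\qquad q_j=\langle Q^*,\rho_j\rangle,\qquad\ell=\log\frac{3N}\delta,\qquad\lambda=\frac\varepsilon{32H}.$$
Both $y_i^*$ and $q_j$ lie in $[0,H]$. When $j$ is fixed, write $\xi_i=(y_i^*-q_j)/H\in[-1,1]$.

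**Step 1: one step statistical error.** Fix $j$ and let $a_i=p\rho_j(x_i)\in[0,1]$. The assumption on the design and (2) give
$$\sum_i\mathbb Ea_i=np,\qquad\sum_i\mathbb E[a_i\xi_i]=0.$$
Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, and $a_i^2\le a_i$, either choice of sign satisfies
$$\mathbb E\exp\Big(\pm\lambda\sum_ia_i\xi_i-\lambda^2\sum_ia_i\xi_i^2\Big)\le\prod_i\big(1\pm\lambda\,\mathbb E[a_i\xi_i]\big)\le1.$$
By Markov's inequality, $|\sum_ia_i\xi_i|\le\lambda\sum_ia_i\xi_i^2+\ell/\lambda$ except with probability $2e^{-\ell}$. By the Chernoff bound, $\sum_ia_i\ge np/2$ except with probability $e^{-np/8}\le e^{-\ell}$.

A union bound and (5) show that, with probability at least $1-\delta$, every $j$ satisfies
$$2H\,\big|[\xi]_j\big|\le2H\lambda\,[\xi^2]_j+\frac{4H\ell}{\lambda np}\le\frac\varepsilon{16}[\xi^2]_j+\frac\varepsilon{32H}.\tag{10}$$
The rest of the argument is deterministic on this event.

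**Step 2: error propagation.** We measure the error against the concave weight
$$\psi(t)=1+\frac{t(H-t)}{4H^2},\qquad0\le t\le H.$$
Its curvature will cancel the variance term in (10). This plays the role of the total variance argument in [3]. We have $1\le\psi\le17/16$, $|\psi'|\le1/(4H)$, and
$$\psi(y_i^*)=\psi(q_j)+H\psi'(q_j)\,\xi_i-\xi_i^2/4.\tag{11}$$

We claim that, for $\varepsilon/2\le E\le H/2$,
$$|Q_k-Q^*|\le E\,\psi(Q^*)\text{ on }\mathcal X\quad\Longrightarrow\quad|Q_{k+1}-Q^*|\le\Big(1-\frac1{5H}\Big)E\,\psi(Q^*)\text{ on }\mathcal X.\tag{12}$$

Assume the left side. Both maps $t\mapsto t\pm E\psi(t)$ are increasing on $[0,H]$, so they commute with the maximum over actions. Hence
$$|V_{Q_k}-V^*|\le E\,\psi(V^*).\tag{13}$$
This also holds at the terminal states, where the left side is zero.

Next, $|y_i^*-V^*(s_i')|=|r_i-V^*(s_i')/H|\le1$. The targets of Algorithm 1 therefore satisfy
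$$|y_i-y_i^*|\le\gamma E\Big(\psi(y_i^*)+\frac1{4H}\Big).$$
Put $D_j=|[y]_j-q_j|$. Averaging and using (11),
$$D_j\le\gamma E\Big(\psi(q_j)+\frac{|[\xi]_j|}4-\frac{[\xi^2]_j}4+\frac1{4H}\Big)+H\,|[\xi]_j|.$$
The total coefficient of $|[\xi]_j|$ is at most $2H$, so (10) applies. Since $\gamma E/4\ge\varepsilon/16$, the terms in $[\xi^2]_j$ have a nonpositive sum. Using $\varepsilon\le2E$ and $\gamma\psi\le\psi-1/H$, we get
$$D_j\le E\Big(\gamma\psi(q_j)+\frac5{16H}\Big)\le E\Big(\psi(q_j)-\frac{11}{16H}\Big).\tag{14}$$

Fix $x$ and write $u_j,v_j$ for $u_j(x),v_j(x)$. Applying (4) to $Q^*$ gives
$$\Big|\sum_ju_jq_j-Q^*(x)\Big|\le\eta\varepsilon+\eta H\le2\eta H.$$
By concavity of $\psi$ and the bound on $\psi'$,
$$\sum_ju_j\psi(q_j)\le\psi(Q^*(x))+\eta/2.$$
Clipping does not increase the error. Thus (4), (14) and $D_j\le17E/16$ give
$$\begin{aligned}|Q_{k+1}(x)-Q^*(x)|&\le\sum_ju_jD_j+\eta\sum_j(u_j+v_j)D_j+\eta\varepsilon\\&\le E\Big(\psi(Q^*(x))-\frac{11}{16H}+\eta\Big(\frac12+\frac{17}8+2\Big)\Big)\\&\le E\Big(\psi(Q^*(x))-\frac1{4H}\Big).\end{aligned}$$
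The last line uses $\eta=3/(32H)$. Since $\psi\le17/16<5/4$, this proves (12).

The hypothesis of (12) holds at $k=0$ with $E=H/2$. By induction it holds at step $k$ with
$$E=\max\Big\{\frac\varepsilon2,\ \frac H2\Big(1-\frac1{5H}\Big)^k\Big\}.$$
For $K$ as in (5), this gives $\|Q_K-Q^*\|_\infty\le17\varepsilon/32\le\varepsilon$.

**Step 3: unknown $\tau$.** Use Steps 1 and 2 of Appendix A with $b=\varepsilon$, $\theta=1/(256H)$, $p=p_0$, $M=n$ and $z_i=x_i$. Since $0\le h_g\le\theta$, (8) and the bounded differences inequality give, with probability at least $1-\delta/2$,
$$Z_n\le\frac2{\sqrt{np_0}}+\theta\sqrt{\frac{\log(2/\delta)}{2n}}\le\frac{p_0\theta}2.$$
The last inequality uses the stated sample size.

On this event, $\tau_n(h_g>0)\ge p_0/2$ for every $g\in\mathcal G_1$. By (7), $h_g>0$ implies $g>1-4\theta$. Hence $p_{\tau_n}\big(\varepsilon,\frac1{64H}\big)\ge p_0/2$. Now condition on $x_1,\dots,x_n$ and apply the first statement to this deterministic design, with failure probability $\delta/2$. ∎

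**Zero-sum games.** The maximum over actions was used only in (13). In a game, fix an optimal mixed action of the minimizing player for $Q^*(s,\cdot,\cdot)$. The map $t+E\psi(t)$ is concave and increasing. By Jensen's inequality, every reply earns at most $V^*(s)+E\psi(V^*(s))$ under $Q_k$. The lower bound follows in the same way from an optimal mixed action of the maximizing player and the convex increasing map $t-E\psi(t)$. So (13) holds, and the rest of the proof is unchanged.

## C Proofs of Theorems 5 and 6

Both lower bounds use the following construction.

**Lemma 8 (hiding a perturbation).** *Let $0<b\le H/8$. Let $Q^0,Q^1$ be Borel functions with $|Q^0-H/2|\le1/2$ and $0\le\Delta:=Q^1-Q^0\le b$. Suppose some $s^*\in\mathcal S$ has $V_{Q^0}(s^*)=H/2$ and $V_{Q^1}(s^*)=H/2+b$.*

*Then there are MDPs $M_0,M_1$ with optimal action-value functions $Q^0,Q^1$ and the common deterministic reward $1/2+Q^0-H/2$. Their single-sample laws satisfy*
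$$\mathrm{KL}(M_1\|M_0)\le\frac{64\,b^2}{H^3}\;\tau\big(\Delta>(1-2/H)b\big).$$

*Proof.* Define
$$\beta(x)=\frac1\gamma\min\Big\{\frac{\Delta(x)}b,\ 1-\frac2H\Big\},\qquad t(x)=\frac{\big(\Delta(x)-(1-2/H)b\big)_+}{\gamma H}.$$
Since $1-2/H\le\gamma^2$, we have $0\le\beta\le1-1/H$. Also $t\le4b/H^2\le(1-\beta)/2$.

In $M_\iota$, for $\iota\in\{0,1\}$, let the next state from $x$ be $s^*$, $\top$ or $\bot$ with respective probabilities
$$\beta(x),\qquad\frac{1-\beta(x)}2+\iota\,t(x),\qquad\frac{1-\beta(x)}2-\iota\,t(x).$$
The right side of (2), evaluated at $Q^\iota$ in $M_\iota$, is
$$\Big(\frac12+Q^0-\frac H2\Big)+\gamma\Big(\frac H2+\iota\,(\beta b+Ht)\Big)=Q^0+\iota\Delta=Q^\iota.$$
So $Q^\iota$ is the optimal action-value function of $M_\iota$.

Given $x$, the KL divergence is at most the $\chi^2$ divergence, which equals $4t(x)^2/(1-\beta(x))$. This is at most $64b^2/H^3$, and it vanishes unless $\Delta(x)>(1-2/H)b$. Integrating over $x$ proves the bound. ∎

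By the Bretagnolle–Huber inequality [19], the two error probabilities of any test based on $n$ samples sum to at least $\frac12e^{-n\,\mathrm{KL}}$. A test between $M_0$ and $M_1$ with both errors at most $\delta$ therefore requires
$$n\cdot\frac{64\,b^2}{H^3}\;\tau\big(\Delta>(1-2/H)b\big)\ge\log\frac1{4\delta}.\tag{15}$$

**Proof of Theorem 5.** Let $b=3\varepsilon$. Take any $f\in\mathcal F$ with $f\ge0$ and $\max f=f(s^*,a^*)=b$. Apply Lemma 8 to $Q^0\equiv H/2$ and $Q^1=H/2+f$. Both belong to $\mathcal F$, and the reward is $1/2$.

The two functions differ by $3\varepsilon$ at $(s^*,a^*)$. Thus an $\varepsilon$-accurate estimator gives a test, and (15) holds with $\Delta=f$. Taking the infimum over $f$ proves (6). ∎

**Proof of Theorem 6.** The upper bound follows from (3) and Theorem 4 at accuracy $\varepsilon/(2H)$.

For the lower bound, let $b=17\varepsilon/H\le1/2$. Take any $f\in\mathcal F$ with $f\ge0$ and $\max f=f(s^*,a^*)=b$.

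Some function of $\mathcal F_0$ has oscillation at least $b/2$. Subtract its value at $s^*$, change its sign if necessary, and scale it down. This gives $g\in\mathcal F_0$ and a state $s^\circ\ne s^*$ with
$$g(s^*)=0,\qquad g(s^\circ)=\|g\|_\infty=b/4.$$

Set $Q^0(\cdot,a^*)=H/2$ and $Q^1(\cdot,a^*)=H/2+f(\cdot,a^*)$. Define all actions $a\ne a^*$ as follows.

- If $f(s^\circ,a^*)\le b/2$, set $Q^0(\cdot,a)=H/2-b/8$ and $Q^1(\cdot,a)=H/2+5b/8$.
- If $f(s^\circ,a^*)>b/2$, set $Q^0(\cdot,a)=Q^1(\cdot,a)=H/2+g$.

Both functions belong to the product class, and they satisfy the hypotheses of Lemma 8. For $a\ne a^*$ we have $\Delta\le3b/4\le(1-2/H)b$, because $H\ge8$. So the set in (15) is contained in $\{f\ge(1-2/H)b\}$.

At $s^\circ$, the action $a^*$ is better than every other action by at least $b/8$ under one of $Q^0,Q^1$. Under the other, it is worse than every other action by at least $b/8$. All action gaps at $s^\circ$ are at most $b$.

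Now modify $M_\iota$ at $s^\circ$ only. Let every action $a$ return to $s^\circ$, with reward
$$Q^\iota(s^\circ,a)-\gamma V_{Q^\iota}(s^\circ)=\frac{V_{Q^\iota}(s^\circ)}H-\big(V_{Q^\iota}(s^\circ)-Q^\iota(s^\circ,a)\big).$$
This lies in $[1/2-b,\,1/2+b/H]\subset[0,1]$. Equation (2) still holds for $Q^\iota$. The law of the data is unchanged, since $\tau(\{s^\circ\}\times\mathcal A)=0$.

In the modified $M_\iota$, a policy $\pi$ has loss
$$V^*(s^\circ)-V^\pi(s^\circ)=H\sum_a\pi(a\,|\,s^\circ)\big(V_{Q^\iota}(s^\circ)-Q^\iota(s^\circ,a)\big).$$
Its losses in the two MDPs sum to at least $Hb/8>2\varepsilon$. No policy is $\varepsilon$-optimal in both, so a successful learner gives a test. Apply (15) and take the infimum over $f$. ∎

## D Proof of Corollary 7

By Theorems 4 and 5, it suffices to estimate $p_\tau(b,\theta)$ for $b\in\{\varepsilon,3\varepsilon\}$ and $\theta\le2/H\le1/4$. Constants may now depend on $d$, $\alpha$ and the density bounds.

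**(a)** Every set in (1) is nonempty, and $f=b\mathbf 1_{\{x\}}$ gives the set $\{x\}$. So $p_\tau=\min_x\tau(x)$.

**(b)** Let $\mathcal K$ be the convex hull of $\phi(\mathcal X)$. If it is a point, then $p_\tau=1$. Otherwise we pass to its affine hull, which can only lower $d$. An invertible affine change of features preserves $\mathcal F$. By John's theorem we may therefore assume $B(0,1/d)\subset\mathcal K\subset B(0,1)$.

By [4], $\mathcal K$ contains a polytope with at most $C\theta^{-(d-1)/2}$ vertices whose Hausdorff distance from $\mathcal K$ is at most $2\theta/d$. The width of $\mathcal K$ in every direction is at least $2/d$. So every affine function comes within $\theta$ times its oscillation of its maximum at some vertex.

Each vertex is a convex combination of at most $d+1$ feature vectors. Let $\tau$ be uniform on the corresponding points of $\mathcal X$. Every set in (1) contains one of these points, so $p_\tau\ge c\,\theta^{(d-1)/2}$.

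If $\phi(\mathcal X)$ is the unit sphere, take $f_w=b(1+w\cdot\phi)/2$ with $|w|=1$. For any $\tau$, the average of $\tau(f_w\ge(1-\theta)b)$ over uniform $w$ is the normalized area of a cap of height $2\theta$. Hence $p_\tau\le C\theta^{(d-1)/2}$.

**(c)** The Hölder ball consists of the functions whose derivatives of order $k=\lceil\alpha\rceil-1$ are $(\alpha-k)$-Hölder with constant $L$. Put
$$h=(b/L)^{1/\alpha},\qquad R=h\,\theta^{1/\min(\alpha,1)}.$$
We show that $p_\tau\asymp R^d/|\mathcal A|$.

For the lower bound, let $0\le f\le b$ lie in the Hölder ball, with $f(s^*)=b$. If $\alpha\le1$, then $f\ge(1-\theta)b$ within distance $R$ of $s^*$.

If $\alpha>1$, consider any subcube of side $h$. There $f$ differs from a Taylor polynomial of degree $k$ by at most $Cb$, and their gradients differ by at most $Cb/h$. Equivalence of norms on polynomials gives $|\nabla f|\le Cb/h$. Thus $f\ge(1-\theta)b$ within distance $cR$ of $s^*$.

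In both cases $p_\tau\ge cR^d/|\mathcal A|$. For noninteger $\alpha$, the Sobolev ball lies in a Hölder ball of radius $CL$, so it obeys the same bound.

For the upper bound, note that a fixed smooth compactly supported function, scaled to height $\kappa$ and width $w\le1$, has Hölder seminorm and Sobolev norm at most $C\kappa w^{-\alpha}$. We use the following function for one action, and zero for the others.

- If $\alpha\le1$, take $(1-2\theta)b$ plus a nonnegative bump of height $2\theta b$ and width $CR$, centered in the cube.
- If $\alpha>1$, take $b\,\varphi(s/(Ch))$. Here $\varphi$ is smooth and compactly supported, $\varphi(0)=1$, and $0\le\varphi(s)\le(1-\sum_ks_k)_+$ on the positive orthant.

For large enough $C$, each function belongs to $\mathcal F_0$. Its set in (1) has volume $O(R^d)$.

**(d)** Both classes are admissible and consist of $L$-Lipschitz functions. The lower bound in (c) with $\alpha=1$ gives $p_\tau\ge c(\theta b/L)^d/|\mathcal A|$.

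With $h=b/L$, both classes contain
$$f(s)=\frac bd\sum_{k=1}^d\Big(1-\frac{s_k}h\Big)_+,$$
which is nonnegative and has maximum $b$ on the cube. The inequality $f\ge(1-\theta)b$ is equivalent to $\sum_k\min(s_k/h,1)\le\theta d$. Since $\theta d\le2d/H<1$, it forces $\sum_ks_k\le\theta dh$. Using $f$ for one action and zero for the others gives $p_\tau\le C(\theta b/L)^d/|\mathcal A|$. ∎
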